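# A Tight Approximation for the Dial-a-Ride Problem with Fixed Vehicle Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridepooling vehicles have few seats. Event-based models for the dial-a-ride problem (DARP) rely on this fact, since their size is polynomial whenever the vehicle capacity $Q$ is fixed. We ask how close a relaxation of polynomial size can come to the optimum when no time windows restrict the tours and the routing costs form an arbitrary symmetric metric.

We determine the answer up to an additive constant. First, for every fixed $Q$, we give a linear program of polynomial size and a deterministic rounding procedure with approximation ratio $\ln Q+3.2$. Group requests and maximum ride times (encoded in unary) are allowed. Second, for every fixed $Q\ge2$, it is NP-hard to approximate the DARP within $\ln(Q+1)$, even for single passengers without ride time limits. The same two bounds hold unconditionally for the integrality gap of the set partitioning formulation.

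## 1 Introduction

In the dial-a-ride problem (DARP), vehicles with $Q$ seats carry customers from pick-up to delivery locations at minimum routing cost. Customers may share a vehicle, and they stay on board until they are delivered. In ridepooling, the number $n$ of requests is large while $Q$ is a small constant. The event-based models of Gaul et al. (2022, 2023) are designed for this regime.

Gaul et al. (2023) looked for a formulation of polynomial size whose linear programming (LP) relaxation is provably tight. Their model has small gaps on benchmark instances, but their integrality theorem was later withdrawn. Moreover, the model weakens as the time windows widen (Golak and Schulz, 2026). This raises the question of how tight any formulation can be when it relies on a small capacity alone.

In this paper, we show that the best achievable factor is $\ln Q+\Theta(1)$ unless P = NP. This holds both for LP relaxations and for arbitrary polynomial-time algorithms. Some restriction on time windows is necessary for such a result, because with general windows even feasibility for one vehicle is NP-complete (Savelsbergh, 1985).

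### 1.1 Related Work

Exact methods use location-based models (Ropke et al., 2007), event-based models (Gaul et al., 2022, 2023), route fragments (Rist and Forbes, 2021), or set partitioning over complete tours (Ropke and Cordeau, 2009). Set partitioning gives strong bounds, but its pricing problem is NP-hard.

Approximation algorithms have mainly been studied for symmetric costs and single passengers without time constraints. For $Q=1$, Frederickson et al. (1978) obtained the ratio $9/5$. Since a tour of capacity $Q$ splits into $Q$ tours of capacity one, this gives the ratio $9Q/5$. We know of no published ratio that is sublinear in $Q$ and independent of $n$. The algorithm of Charikar and Raghavachari (1998), combined with the tree embedding of Fakcharoenphol et al. (2004), has ratio $\mathcal O(\sqrt Q\log n)$. Further guarantees that grow with the instance size are due to Gupta et al. (2010) and Zhao and Xiao (2026a,b).

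Zhao and Xiao (2026b) also proved the first superconstant inapproximability results. These assume the Exponential Time Hypothesis or its gap version, and the capacity is about half the number of locations. For fixed $Q$, the only lower bound we know of is the constant slightly above one inherited from the traveling salesman problem. The lower bound of Gørtz (2006) concerns a different problem, in which passengers may be unloaded on the way.

We use several known techniques. Dissections with few crossings go back to Arora (1998), and Bentert et al. (2021) separate paths by their distances from a few reference points. We turn a dynamic program into an LP as in Martin et al. (1990), and we round by the relative greedy method of Zelikovsky (1996).

Our reduction starts from Feige (1998). It uses a deterministic variant of the lifting argument of Cohen-Addad et al. (2021), with edge exchanges in the manner of Erdős and Sachs (1963). The recursive replacement of edges by parallel paths resembles the construction of Imase and Waxman (1991). Controlling unintended paths through large girth is familiar from Andrews (2004).

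### 1.2 Our Contribution

Our results for fixed $Q$ are the following:

- At a loss of a factor $1+\varepsilon$, every tour can be split into closed trips of bounded *width*, in every metric (Theorem 2). One LP of polynomial size over the event-based graph captures all such trips (Theorem 1).
- Rounding this LP gives a deterministic $(\ln Q+3.2)$-approximation (Theorem 3).
- Approximation within $\ln(Q+1)$ is NP-hard for each $Q\ge2$ (Theorem 4).
- The integrality gap of set partitioning lies between these two values (Theorem 5).

The results are theoretical, as the degree of the polynomial grows very quickly with $Q$.

Section 2 introduces the formulations. Section 3 states and discusses the theorems, and Section 4 concludes. All proofs are given in the electronic companions.

## 2 LP Formulations

Let $R=\{1,\dots,n\}$ be the set of requests. Request $i$ consists of $q_i\in\{1,\dots,Q\}$ persons, a pick-up stop $i^+$, and a delivery stop $i^-$. We write $J$ for the set of all $2n$ stops and $0$ for the depot. The routing costs $c(u,v)$ on $J\cup\{0\}$ are rational, non-negative, and symmetric, and they satisfy the triangle inequality. Distinct stops may have distance zero. Let $d_i=c(i^+,i^-)$.

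A request may have a maximum ride time $L_i$, which is at least its direct travel time. In that case, travel and service times are non-negative integers, travel times satisfy the triangle inequality, and $L_i$ is encoded in unary. There are no time windows, so vehicles never need to wait.

For a sequence $I=(u_1,\dots,u_m)$ of distinct stops, define its length and its closed cost by

$$|I|=\sum_{j<m}c(u_j,u_{j+1}),\qquad c(I)=|I|+c(u_m,u_1).$$

A *segment* of $I$ is a contiguous subsequence, and an *edge* of $I$ is a pair of consecutive stops.

A *trip* $W$ is a sequence of distinct stops that a vehicle can serve, starting and ending empty, within the capacity and ride time limits. We write $i\in W$ if $W$ serves request $i$. Deleting requests from a trip preserves feasibility and does not increase its cost. Trips for disjoint sets of requests can be concatenated. Since at most $Q$ requests are on board on each edge,

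$$\sum_{i\in W}d_i\le Q\,|W|. \tag{1}$$

Driving $W$ from and to the depot gives a *tour* of cost $c_0(W)=c(0,u_1)+|W|+c(u_m,0)\ge c(W)$. Let OPT be the minimum cost of a tour serving $R$. By concatenation, additional vehicles at the depot do not change the optimum.

### 2.1 Set Partitioning and Location-Based Bounds

The LP relaxation of the set partitioning formulation, with an unrestricted fleet, is

$$Z_{SP}=\min\Big\{\sum_W c_0(W)\lambda_W:\ \sum_{W\ni i}\lambda_W=1\ \ \forall i\in R,\ \ \lambda\ge0\Big\},$$

where $W$ ranges over all trips.

Let $Z_{ST}$ be the subtour bound, that is, the minimum cost of non-negative edge weights on $J\cup\{0\}$ that give every cut a weight of at least two. Using flows, this is an LP of polynomial size. Christofides' algorithm finds a cycle through $J\cup\{0\}$ of cost at most $\frac32Z_{ST}$ (Wolsey, 1980). The usual degree equations can be omitted for metric costs (Goemans and Bertsimas, 1993).

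### 2.2 Event-Based Graph

We use the graph of Gaul et al. (2022), extended by clocks. An *event* records

- the stop that has just been served,
- the requests that are now on board, and
- the elapsed ride time, at most $L_i$, of each such request $i$ that has a limit.

There is an arc $(v,w)$ if serving the stop of $w$ directly after event $v$ is feasible and results in event $w$. Its cost is the distance between the two stops. For fixed $Q$, the graph has polynomial size.

An event is *initial* if it is a pick-up into an empty vehicle, with clock zero. It is *final* if it is a delivery that leaves the vehicle empty. Trips correspond exactly to the paths from an initial to a final event **that repeat no stop**. A flow in the event-based graph does not enforce this last condition, because many events belong to the same stop. The next formulation does enforce it.

### 2.3 Cell-Augmented Event-Based Formulation

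A *ring* is a set $\{u\in J: r<c(z,u)\le r'\}$ with $z\in J$ and $r,r'\in\mathbb R$. A *$k$-cell* is a nonempty intersection of at most $k$ rings. There are $n^{\mathcal O(k)}$ such cells, and $J$ is one of them. A *$k$-dissection* is a rooted binary tree of $k$-cells with root $J$ in which every inner node is the disjoint union of its two children.

Given a sequence $I$ and a set $F\subseteq J$, the *blocks* of $F$ are the maximal segments of $I$ contained in $F$. A trip has *width at most $k$* if there is a $k$-dissection in which every node has at most $k$ blocks and every leaf contains at most $k$ stops of the trip. The depth of the dissection is not restricted, so such a trip may serve arbitrarily many requests.

A *state* consists of a $k$-cell $F$ and a list of $b\in\{0,\dots,k\}$ pairs of events. Each pair stands for the first and the last event of a block. There are three kinds of *rules*:

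- A *leaf rule* consists of a $k$-cell $F$ and a list of paths in the event-based graph. The paths have at most $k$ events in total, and their stops are pairwise distinct and lie in $F$. The rule produces the state given by $F$ and the end events of the paths. Its cost is the cost of the paths.
- A *merge rule* consumes two states whose cells are disjoint and have a $k$-cell $F$ as their union. It arranges all their pairs into at most $k$ nonempty chains. Within a chain, an arc must lead from the last event of each pair to the first event of the next. The rule produces the state given by $F$ and the end events of the chains. Its cost is the cost of these joining arcs.
- A *closing rule* consumes a state with cell $J$ and a single pair $(v,w)$, where $v$ is initial and $w$ is final. It produces nothing. Its cost is the distance between the stops of $w$ and $v$.

Let $A$ be the set of rules, let $c_a$ be the cost of rule $a$, and let $A_i$ be the set of leaf rules that visit $i^+$. The formulation is

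$$
\begin{aligned}
Z_k=\min\ &\sum_{a\in A}c_ax_a &&&&\text{(2a)}\\
\text{s.t. }&\sum_{a\text{ produces }s}x_a=\sum_{a\text{ consumes }s}x_a &&\text{for all states }s &&\text{(2b)}\\
&\sum_{a\in A_i}x_a=1&&\forall i\in R&&\text{(2c)}\\
&x_a\ge0&&\forall a\in A.&&\text{(2d)}
\end{aligned}
$$

Constraints (2b) generalize flow conservation, and constraints (2c) serve each request once. For fixed $Q$ and $k$, the model can be constructed and solved in polynomial time. It ignores the connection to the depot, which is accounted for by $Z_{ST}$.

## 3 Theoretical Analysis

A *fractional partition* is a family of weights $\lambda_W\ge0$ on trips with $\sum_{W\ni i}\lambda_W=1$ for all $i\in R$. Its cost is $\sum_W\lambda_Wc(W)$. The first theorem describes what model (2) computes.

**Theorem 1.** *Let $Q$ and $k$ be fixed.*

*(a) Every feasible solution of (2) can be converted in polynomial time into a fractional partition of the same cost.*

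*(b) Every fractional partition using only trips of width at most $k$ yields a feasible solution of (2) of the same cost.*

The proof is given in Companion A. The next theorem shows that bounded width is almost no restriction.

**Theorem 2.** *For every $Q$ and $\varepsilon\in(0,1]$, there is an integer $k=k(Q,\varepsilon)$ with the following property. The requests of any trip $W$ can be partitioned into trips of width at most $k$ whose closed costs sum to at most $(1+\varepsilon)c(W)$.*

The proof, in Companion B, distinguishes two cases. A segment that is much longer than its diameter can be split off as a closed trip at a small relative cost. If no such segment exists, balls that are crossed by few edges cut a constant fraction of the length of the trip. A bounded number of such rounds cuts almost all of it.

We now fix $\varepsilon=1/\lceil200(1+\ln 2Q)\rceil$ and $k=k(Q,\varepsilon)$, and set

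$$Z^*=\max\{Z_k/(1+\varepsilon),\ Z_{ST}\}.$$

This is the value of a single LP of polynomial size, which minimizes a common upper bound on the two objectives.

**Theorem 3.** *For every fixed $Q$, we have $Z^*\le Z_{SP}\le\mathrm{OPT}$. A tour serving all requests at cost at most $(\ln Q+3.2)\,Z^*$ can be computed in deterministic polynomial time.*

The proof is given in Companion C. For the lower bound, define

$$\alpha_1=1,\qquad \alpha_{j+1}=\alpha_j+e^{-\alpha_j}.$$

Since $e^{\alpha_{j+1}}\ge e^{\alpha_j}(1+e^{-\alpha_j})=e^{\alpha_j}+1$, we have $\alpha_Q\ge\ln(Q-1+e)>\ln(Q+1)$. For example, $\alpha_2>1.36$, $\alpha_3>1.62$, and $\alpha_6>2.11$.

**Theorem 4.** *For every fixed $Q\ge2$ and every constant $\beta\in[1,\alpha_Q)$, it is NP-hard to approximate OPT within a factor $\beta$. This holds even if all $q_i=1$ and there are no ride time limits.*

**Theorem 5.** *For every $Q\ge2$, the supremum of $\mathrm{OPT}/Z_{SP}$ over all instances of capacity $Q$ with $Z_{SP}>0$ lies between $\alpha_Q$ and $\ln Q+3.2$.*

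Both proofs are given in Companions D and E. The instances have requests on $Q$ length scales, one for each seat. Each request above the smallest scale can be driven along several paths made of requests of the next smaller scale. If a tour drives the requests of one scale $a$ times on average, these paths miss about a fraction $e^{-a}$ of the next scale. The missed requests need additional driving, which gives the recursion for $\alpha_j$.

The theorems have the following consequences:

- Unless P = NP, no lower bound computable in polynomial time is always within a factor $\ln(Q+1)$ of OPT. This covers every efficiently separable strengthening of the event-based models.
- The guarantee of $Z^*$ is best possible up to an additive constant, both among such bounds and in comparison with the exponentially large set partitioning formulation.
- Group requests and maximum ride times change the approximation threshold by at most an additive constant.

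## 4 Conclusion

For fixed capacity, symmetric costs, and no time windows, the approximation threshold of the DARP is $\ln Q+\Theta(1)$. It is attained by an event-based LP in which metric cells prevent repeated visits.

Our bound on $k$ is doubly exponential in $Q$ times a polylogarithmic factor, so model (2) is not meant for computation. It is open whether a logarithmic ratio is possible at the size $n^{\mathcal O(Q)}$ of the original event-based graph. Asymmetric costs are a second direction for future research, since our proofs use symmetry both to close trips and to cut them.

# Electronic Companions

## A Proof of Theorem 1

A *derivation* is a tree of rules whose root is a closing rule. For each state that a rule consumes, the rule has one child, which produces that state. The cells occurring in a derivation form a $k$-dissection and are therefore distinct. Hence no rule occurs twice, and the incidence vector of the derivation satisfies (2b).

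By induction from the leaves, the rules below a state assemble one path for each of its pairs, with the prescribed end events. The cost of these paths equals the cost of the rules. Their stops lie in the cell of the state, and they are pairwise distinct because a merge rule combines disjoint cells. Thus a derivation yields a trip $W$ and has cost $c(W)$. It contains exactly one rule of $A_i$ if $i\in W$, and none otherwise.

**(a)** Let $x\neq0$ satisfy (2b) and (2d), and call a rule $a$ positive if $x_a>0$. A state produced by a positive rule is consumed by a positive rule, which is either a closing rule or produces a state with a larger cell. Hence some closing rule is positive. Starting from it, (2b) lets us choose a positive producing rule for every consumed state. The cells shrink, so this process ends with a derivation of positive rules.

Subtract the largest multiple of its incidence vector that keeps $x$ non-negative. This preserves (2b) and reduces the support. After at most $|A|$ steps, the given solution is written as a non-negative combination of derivations. By (2c), the corresponding trips form a fractional partition.

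**(b)** Take a trip of width at most $k$, its path of events, and a dissection certifying its width. To each node assign the state that lists the end events of its blocks. The state of a leaf is produced by a leaf rule. The blocks of an inner node are concatenations of the blocks of its children, so its state is produced by a merge rule. Thus the trip has a derivation. The weighted sum of these derivations satisfies (2b)–(2d) and has the required cost. ∎

## B Proof of Theorem 2

Let $\operatorname{diam}I$ be the largest distance between two stops of $I$. Call $I$ *$\sigma$-taut* if $|I'|\le\sigma\operatorname{diam}I'$ for every segment $I'$ of $I$.

**Lemma 6.** *Let $\sigma\ge1$ be an integer, and put $k_0=1$ and $k_{t+1}=k_t+4\sigma k_t^2$. For every $\sigma$-taut sequence $I$ and every $t\ge0$, there is a $k_t$-dissection such that every node has at most $k_t$ blocks and the blocks of the leaves have total length at most $(1-\frac1{2\sigma})^t|I|$.*

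*Proof.* For $t=0$, take the single node $J$. For the induction step, we refine each leaf $F$ separately. Let $I_1,\dots,I_b$ be its blocks, where $b\le k_t$, and let $\mu$ be their total length. If $\mu=0$, leave $F$ unchanged. Otherwise put $\kappa=2\sigma k_t$.

Choose a stop $z_j$ of $I_j$ that has distance $\operatorname{diam}I_j$ from some stop of $I_j$. For $r\ge0$, let $B_j(r)=\{u\in J:c(z_j,u)\le r\}$. An edge *crosses* this ball if exactly one of its ends lies in it. Call the ball *thin* if at most $\kappa$ edges of $I_1,\dots,I_b$ cross it.

For fixed $j$, an edge $\{u,v\}$ crosses $B_j(r)$ for a set of radii of measure

$$|c(z_j,u)-c(z_j,v)|\le c(u,v).$$

Summing over the edges shows that the radii of non-thin balls have measure at most $\mu/\kappa$. On the other hand, for every $r\in[0,\operatorname{diam}I_j)$, some edge of $I_j$ crosses $B_j(r)$. Hence the edges of $I_j$ that cross a thin ball around $z_j$ have total length at least

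$$\operatorname{diam}I_j-\mu/\kappa\ \ge\ |I_j|/\sigma-\mu/\kappa.$$

Summing over $j$, the edges that cross some thin ball have total length at least $\mu/\sigma-b\mu/\kappa\ge\mu/(2\sigma)$.

There are finitely many distinct thin balls, and we process them one after another. For a ball $B$, give each current leaf $F'\subseteq F$ the children $F'\cap B$ and $F'\setminus B$, provided both are nonempty.

Balls with a common center are nested. Therefore every new node is the intersection of $F$ with at most two thin balls or complements of thin balls per center. It is thus an intersection of at most $k_t+b\le k_{t+1}$ rings.

To count the blocks of such a node, delete from $I_1,\dots,I_b$ the edges that cross one of these at most $2b$ balls. At most $b+2b\kappa\le k_{t+1}$ segments remain, and each lies entirely inside or entirely outside the node. So the node has at most $k_{t+1}$ blocks.

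Finally, an edge that crosses a thin ball has its ends in different new leaves. The blocks of the new leaves below $F$ therefore have total length at most $(1-\frac1{2\sigma})\mu$. ∎

Now set

$$\delta=\frac\varepsilon4,\qquad \sigma=\Big\lceil\frac{2Q+1}{\delta}\Big\rceil+1,\qquad t=\Big\lceil2\sigma\ln\frac{2Q}{\delta}\Big\rceil,\qquad k=2Qk_t .$$

A request is *inside* a segment if both of its stops are in that segment. At most $2Q$ requests have exactly one stop in a given segment of a trip, since each of them is on board just before or just after the segment.

**Lemma 7.** *Let $I$ be a $\sigma$-taut segment of a trip. The requests inside $I$ can be partitioned into trips of width at most $k$ with total closed cost at most $c(I)+\delta|I|$.*

*Proof.* Take the dissection of Lemma 6. Its leaf blocks have total length at most $\delta|I|/(2Q)$. Serve every request that is inside a leaf block by its own trip $(i^+,i^-)$, which has width at most $2$ and closed cost $2d_i$. By the argument for (1), these trips cost at most $2Q\cdot\delta|I|/(2Q)=\delta|I|$.

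Serve the other requests inside $I$ by one trip, in the order of $I$. Its closed cost is at most $c(I)$. Deleting stops does not increase the number of blocks of any cell. Each leaf block of $I$ keeps at most $2Q$ stops, so each leaf contains at most $2Qk_t=k$ stops of this trip. ∎

Let $\theta=(1+2\delta)/(1-\delta)\le1+\varepsilon$. We prove Theorem 2 with the bound $\theta\,c(W)$ by induction on the number of requests. The empty trip has cost zero. If $W$ is $(\sigma-1)$-taut, Lemma 7 with $I=W$ gives the claim.

Otherwise, choose a segment $I$ with $|I|>(\sigma-1)\operatorname{diam}I$ that has as few stops as possible. All its proper segments are $(\sigma-1)$-taut. Its last edge has length at most $\operatorname{diam}I$, so $I$ is $\sigma$-taut. Moreover,

$$(2Q+1)\operatorname{diam}I\le\delta|I|. \tag{3}$$

In particular, $c(I)\le(1+\delta)|I|$. By Lemma 7, the requests inside $I$ can be served at cost at most $(1+2\delta)|I|$.

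Let $W'$ be obtained from $W$ by deleting these requests. At most $2Q$ stops of $I$ remain. Together with the first and the last stop of $I$, they form a sequence with at most $2Q+1$ edges, whose length is at most $\delta|I|$ by (3). The triangle inequality gives

$$c(W')\le c(W)-(1-\delta)|I|.$$

Since $|I|>0$, the trip $W'$ has fewer requests than $W$. By induction, the total cost is at most

$$(1+2\delta)|I|+\theta\big(c(W)-(1-\delta)|I|\big)=\theta\,c(W).\qquad∎$$

## C Proof of Theorem 3

**Lower bounds.** Clearly $Z_{SP}\le\mathrm{OPT}$. Take an optimal solution of the set partitioning LP. Applying Theorem 2 to each of its trips and then using Theorem 1(b) gives $Z_k\le(1+\varepsilon)Z_{SP}$.

Every cut separates some stop from the depot. The tours that visit this stop have total weight one, and each crosses the cut at least twice. Thus $Z_{ST}\le Z_{SP}$, and $Z^*\le Z_{SP}$ follows.

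**Rounding.** Solve (2) and use Theorem 1(a) to obtain a fractional partition $\lambda$ of cost $Z_k$. For $U\subseteq R$, let $\Phi(U)=2\sum_{i\in U}d_i$. This is the cost of serving each request of $U$ by its own closed trip. By (1), $\Phi(R)\le2QZ_k$.

Start with $U=R$. While $\Phi(U)>Z_k$, proceed as follows. Since $\sum_W\lambda_W\Phi(U\cap W)=\Phi(U)$, the support of $\lambda$ contains a trip $W$ with

$$\Phi(U\cap W)>0\qquad\text{and}\qquad c(W)\le\frac{Z_k}{\Phi(U)}\,\Phi(U\cap W).$$

Select $W$, restricted to the requests in $U$, and remove these requests from $U$. The cost of this step is at most

$$\int_{\Phi(U\setminus W)}^{\Phi(U)}\min\{1,Z_k/\phi\}\,d\phi .$$

Once $\Phi(U)\le Z_k$, serve each remaining request by its own trip. This costs $\Phi(U)$, which is the integral of the same function from $0$ to $\Phi(U)$. The selected trips partition $R$, and their total closed cost is at most

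$$\int_0^{2QZ_k}\min\{1,Z_k/\phi\}\,d\phi=(1+\ln2Q)\,Z_k .$$

**Connecting the trips.** Compute a cycle through $J\cup\{0\}$ of cost at most $\frac32Z_{ST}$. Concatenate the selected trips in the order in which their first stops occur on this cycle, starting from the depot. The resulting tour is feasible. It is a shortcut of the walk that follows the cycle and inserts each closed trip at its first stop. Its cost is therefore at most

$$\Big((1+\varepsilon)(1+\ln2Q)+\tfrac32\Big)Z^*\le\big(\ln Q+\ln2+2.505\big)Z^*\le(\ln Q+3.2)\,Z^*.\qquad∎$$

## D Set Systems of Large Girth

A *system* consists of $m\ell$ elements and an indexed family of sets of size $\ell$, partitioned into $m$ *groups*. Its *incidence graph* is a bipartite multigraph on the groups and the elements. For each set $S$ and each $e\in S$, it has one edge between $e$ and the group of $S$. The degree and the girth of a system refer to this multigraph, where parallel edges count as a cycle of length two.

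For $0<\delta\le\frac12$, we call a system

- *perfect* if one set can be chosen from each group so that the chosen sets partition the elements;
- *regular* if, for some $d$, every group has $d$ sets and every element lies in $d$ sets;
- *$\delta$-deficient* if every family $\mathcal F$ of its sets misses at least a fraction $\exp(-|\mathcal F|/m)-\delta$ of the elements.

We use the following result of Feige (1998, Proposition 2.1.2 and Lemma 2.3.1). The vertices below are the questions to his provers, and the hyperedges are the random strings of his verifier.

> For every integer $p\ge2$ and every $\eta>0$, there are finite sets $\Sigma,\Sigma'$ and an integer $\Delta_0$ for which the following problem is NP-hard. The input is a $p$-partite, $p$-uniform, $\Delta_0$-regular hypergraph, with a map $\varphi_{f,i}:\Sigma\to\Sigma'$ for each hyperedge $f=(v_1,\dots,v_p)$ and each $i$. A labeling $\tau$ of the vertices by $\Sigma$ gives $f$ the $p$ values $\varphi_{f,i}(\tau(v_i))$. One must distinguish between two cases:
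>
> (i) Under some labeling, all $p$ values agree on every hyperedge.
>
> (ii) Under every labeling, at most a fraction $\eta$ of the hyperedges have two equal values.

The next lemma is Feige's reduction to maximum coverage, analyzed for families of every size. We write $[p]=\{1,\dots,p\}$.

**Lemma 8.** *For every $\delta$, there are $\ell_0$ and $\Delta$ such that it is NP-hard to distinguish perfect from $(\delta/2)$-deficient systems with set size $\ell_0$ and maximum degree at most $\Delta$.*

*Proof.* The elements are the pairs $(f,z)$, where $f$ is a hyperedge and $z:\Sigma'\to[p]$. A vertex $v$ in the $i$-th part gives a group with the sets

$$S_{v,s}=\{(f,z): v\in f,\ z(\varphi_{f,i}(s))=i\},\qquad s\in\Sigma .$$

These sets have size $\ell_0=\Delta_0p^{|\Sigma'|-1}$. If there are $m$ vertices, there are $m\ell_0$ elements. All degrees are bounded by a constant. In case (i), the sets $S_{v,\tau(v)}$ partition the elements.

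In case (ii), consider a family of $am$ sets. We may assume $a\le a_0:=\ln(2/\delta)$, since the required bound is trivial otherwise. The family gives each vertex a list of labels. Let $n_f$ be the total size of the lists on $f$. By regularity of the hypergraph, the mean of $n_f$ is $pa$. For any threshold $\Theta$, at most a fraction $pa_0/\Theta$ of the hyperedges have $n_f>\Theta$.

Call $f$ *conflicting* if listed labels of two different vertices of $f$ have the same image. Label each vertex randomly from its list, and arbitrarily if its list is empty. A conflicting hyperedge with $n_f\le\Theta$ then has two equal values with probability at least $\Theta^{-2}$. Such hyperedges therefore form a fraction of at most $\eta\Theta^2$.

If $f$ is not conflicting, $(f,z)$ is missed exactly when $z$ avoids one specified value in each of at most $n_f$ coordinates. This holds for at least a fraction $(1-1/p)^{n_f}$ of all $z$. By convexity, the fraction of missed elements is at least

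$$(1-1/p)^{pa}-pa_0/\Theta-\eta\Theta^2 .$$

Choosing first $p$ large, then $\Theta$ large, and then $\eta$ small makes this at least $e^{-a}-\delta/2$ for all $a\le a_0$. ∎

To increase the girth, we use *exchanges*. Let $uy$ and $u'y'$ be edges of a bipartite multigraph, with $u,u'$ on the same side. Suppose that the ends of one edge have distance greater than $g$ from the ends of the other. The exchange replaces these edges by $uy'$ and $u'y$, which preserves all degrees. A new cycle of length at most $g$ must use both new edges, a $u$–$y$ path, and a $u'$–$y'$ path. Hence:

**(E)** *The length of any new cycle of length at most $g$ is the sum of the lengths of an old cycle through $uy$ and an old cycle through $u'y'$.*

**Lemma 9.** *For fixed $g\ge2$, a bipartite graph with left degrees $M$, right degrees $m$, and girth greater than $g$ can be constructed in time polynomial in $M$ and $m$.*

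*Proof.* Start with $2(M+m)^{g+1}$ disjoint copies of the complete bipartite graph with these degrees. In any graph of this size and with these degrees, every edge has another edge at distance greater than $g$. While the girth is at most $g$, exchange an edge of a shortest cycle with such a distant edge. By (E), this reduces the number of cycles of that length and creates no shorter ones. There are polynomially many cycles of each length up to $g$, so polynomially many exchanges suffice. ∎

In the next lemma, it is essential that the new set size does not depend on $g$.

**Lemma 10.** *Given $\delta$ and $\Delta$, put $\rho=\lceil128\Delta^2/\delta^2\rceil$. For every fixed $g$, a system with set size $\ell_0$ and maximum degree at most $\Delta$ can be transformed in polynomial time into a system with set size $\rho\ell_0$ and girth greater than $g$. Perfect systems stay perfect, regular systems stay regular, and $(\delta/2)$-deficient systems become $\delta$-deficient.*

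*Proof.* The proof has three steps.

**1. A gadget of constant size.** Let $\pi_{r,\gamma}$ be permutations of $[N]$, for $r\in[\rho]$ and $\gamma\in[\Delta]$. They define a bipartite multigraph $\Gamma$ in which $(r,x)\in[\rho]\times[N]$ is joined to $\pi_{r,\gamma}(x)\in[N]$ by an edge with label $(r,\gamma)$. We claim that $N$ and the permutations can be chosen so that $\Gamma$ has girth greater than $g$ and, for all $Y_1,\dots,Y_\Delta\subseteq[N]$,

$$\frac{\big|\{(r,x):\pi_{r,\gamma}(x)\in Y_\gamma\ \ \forall\gamma\}\big|}{\rho N}\ \ge\ \prod_{\gamma}\frac{|Y_\gamma|}{N}-\frac\delta2. \tag{4}$$

Choose the permutations independently and uniformly. The product in (4) is the expectation of the left-hand side. Swapping two values of one permutation changes the numerator by at most two. Exposing the $\rho\Delta N$ values one at a time therefore gives a martingale with differences at most two. By Azuma's inequality, the left-hand side falls more than $\delta/4$ below its mean with probability at most

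$$\exp\big(-\delta^2\rho N/(128\Delta)\big)\le e^{-\Delta N}.$$

There are $2^{\Delta N}$ choices of the sets $Y_\gamma$. So, with probability tending to one as $N\to\infty$, (4) holds for all of them with $\delta/4$ in place of $\delta/2$.

For $s\le g$, there are $\mathcal O(N^s)$ potential cycles of length $s$, and each is present with probability at most $(N-s)^{-s}$. By Markov's inequality, we may thus also assume that there are only $\mathcal O(1)$ cycles of length at most $g$, with a bound independent of $N$.

Exchange an edge of such a cycle with a distant edge of the same label that lies on no such cycle. For large $N$ this edge exists, since there are $N$ edges with each label. The exchange swaps two values of one permutation, and by (E) it creates no cycle of length at most $g$. After $\mathcal O(1)$ exchanges, the girth exceeds $g$ and every numerator in (4) has changed by $\mathcal O(1)$. This proves the claim for large $N$. The gadget depends only on $\delta$, $\Delta$, and $g$, and can be found by exhaustive search.

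**2. The new system.** By König's theorem, the incidence graph has a proper edge coloring with $\Delta$ colors. Let $\gamma(S,e)$ be the color of the edge belonging to $e\in S$. The new elements are the triples $(e,r,x)$ with $r\in[\rho]$ and $x\in[N]$. For every old group $v$ and every $y\in[N]$, the new group $(v,y)$ consists of the sets

$$S^y=\{(e,r,x): e\in S,\ \pi_{r,\gamma(S,e)}(x)=y\},\qquad S\text{ in group }v .$$

These sets have size $\rho\ell_0$. The element $(e,r,x)$ lies in exactly one copy of each old set containing $e$, and in no other set. Hence regularity is preserved. Perfection is preserved by taking all copies of the chosen sets.

Map $(v,y)$ to $y$ and $(e,r,x)$ to $(r,x)$. Map the edge belonging to $(e,r,x)\in S^y$ to the edge of $\Gamma$ at $(r,x)$ with label $(r,\gamma(S,e))$. Since the coloring is proper, distinct edges at a common node have distinct images. A cycle is therefore mapped to a closed walk without backtracking, and its length exceeds $g$.

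**3. Deficiency.** Consider a family of new sets that contains $\xi_SN$ copies of each old set $S$. Fix an old element $e$. For $S\ni e$, let $Y_{\gamma(S,e)}$ consist of those $y$ for which $S^y$ is not in the family. For the remaining colors, let $Y_\gamma=[N]$. By (4), at least a fraction $\prod_{S\ni e}(1-\xi_S)-\delta/2$ of the copies of $e$ is missed.

The product is the probability that $e$ is missed by a random family $\mathcal F$ that contains each old set $S$ independently with probability $\xi_S$. Averaging over $e$, the missed fraction is at least

$$\mathbb E\big[\exp(-|\mathcal F|/m)\big]-\delta\ \ge\ \exp\Big(-\sum_S\xi_S/m\Big)-\delta .$$

Here $\sum_S\xi_S/m$ is the size of the new family divided by the number $mN$ of new groups. ∎

## E Proofs of Theorems 4 and 5

### E.1 Construction

Fix $Q\ge2$ and $\delta\le\frac12$ with $1/\delta$ integral. For an integer $\ell\ge2/\delta$, put

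$$\Lambda=Q^2/\delta,\qquad h=2\Lambda\ell^{Q-1}/\delta,\qquad g=2h+2 .$$

Let $\mathcal S$ be a system with $m$ groups, set size $\ell$, and girth greater than $g$.

We construct undirected graphs $G_1,\dots,G_Q$ with two kinds of edges, *links* and *connectors*. The links of $G_j$ are said to have *level $j$*. Each of them has length $\ell^{1-j}$ and a designated tail and head. The graph $G_1$ is a path of $\Lambda/\delta$ consistently oriented links.

Suppose that $G_j$ has $M$ links. We obtain $G_{j+1}$ as follows.

1. Take the bipartite graph $B$ of Lemma 9. Place a copy of $G_j$ at each left node and a copy of $\mathcal S$ at each right node. Use the edges of $B$ to pair all links in these copies bijectively with all groups, one pair for each edge.
2. For each element of each copy of $\mathcal S$, create a link of level $j+1$ on two new vertices.
3. For each old link and each set $S$ in its group, add $\ell+1$ new connectors of length $\delta\ell^{1-j}/(\ell+1)$. They join the tail of the old link, the $\ell$ new links of $S$, and the head of the old link into one path. This path traverses the new links in an arbitrary fixed order, each from tail to head. We call it a *lane* of the old link.
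4. Delete the old links, keeping all old vertices and connectors.

Let $G^j$ be the disjoint union of all copies of $G_j$ used in building $G_Q$, so that $G^Q=G_Q$. Its vertices are also vertices of $G^{j+1},\dots,G^Q$. Let $T$ be the number of links of $G^1$. Since $\mathcal S$ has $\ell$ times as many elements as groups, $G^j$ has $T_j=T\ell^{j-1}$ links, and their total length is $T$.

The DARP instance has one single-passenger request from tail to head for every link of $G^1,\dots,G^Q$. The cost between two stops is the minimum of $\Lambda$ and their distance in $G^Q$. The depot has distance $\Lambda$ from every stop. For fixed $Q$, $\delta$, and $\ell$, the construction takes polynomial time.

**Proposition 11.**

*(a) If $\mathcal S$ is perfect, then $\mathrm{OPT}\le(1+(Q+1)\delta)T$.*

*(b) If $\mathcal S$ is regular, then $Z_{SP}\le(1+(Q+1)\delta)T$.*

*(c) If $\mathcal S$ is $\delta$-deficient, then $\mathrm{OPT}\ge(\alpha_Q-2Q^2\delta)T$.*

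The proof needs some facts about small subgraphs of the construction.

### E.2 Local Structure

Fix $j<Q$. In this subsection, "link" means a link of level $j+1$ unless stated otherwise. These links are vertex-disjoint, and no connector is parallel to one of them.

A *sheet* is the subgraph of $G^{j+1}$ obtained from one copy of $G_j$ by replacing each of its level-$j$ links by all its lanes. Each connector and each old vertex belongs to exactly one sheet. The *sheet graph* is the bipartite multigraph that joins a sheet $X$ to a link $e$ once for every lane of $X$ containing $e$.

**Lemma 12.** *The sheet graph has girth greater than $g$.*

*Proof.* Consider a cycle. Each sheet is paired with at most one group in any given copy of $\mathcal S$. So, if all links on the cycle come from one copy, the cycle is also a cycle in the incidence graph of $\mathcal S$.

Otherwise, replace each maximal run of links from one copy, together with the sheets between them, by that copy. Consecutive copies are then different, and all remaining sheets are distinct. The result is a closed walk in $B$ without backtracking, and it is no longer than the cycle. In both cases the length exceeds $g$. ∎

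In particular, the lanes of one sheet are internally disjoint. Within a sheet, every cycle and every path between old vertices therefore consists of whole lanes and connectors of $G^j$.

An *excursion* from a sheet $X$ is a path with at least one edge whose ends lie in $X$ and whose edges and inner vertices do not.

**Lemma 13.** *An excursion from $X$ with at most $h$ edges joins the two ends of a single link of $X$.*

*Proof.* All edges at an old vertex of $X$ belong to $X$. Thus the ends of the excursion lie on links $e,e'$ of $X$, and its first and last edges are connectors. All its connectors belong to sheets other than $X$. Two successive connectors either meet at an old vertex, and then lie in the same sheet, or they touch a common link.

The excursion therefore gives a walk from $e$ to $e'$ in the sheet graph that avoids $X$ and has length at most $2h$. If $e\ne e'$, adding $X$ yields a cycle of length at most $2h+2=g$, contrary to Lemma 12. ∎

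For an edge set $H$ of $G^{j+1}$, let $\nu(H)$ be its number of links. The *closure* $\overline H$ consists of $H$ and all links whose ends are connected in $H$. The *projection* $H'$ is the edge set of $G^j$ consisting of

- the connectors of $G^j$ that lie in $H$, and
- the level-$j$ links that have a lane contained in $\overline H$.

**Lemma 14.** *Suppose that $H$ has at most $h$ edges.*

*(a) $H'$ has at most $h$ edges. Two vertices of the same copy of $G_j$ that are connected in $H$ are also connected in $H'$.*

*(b) Any $b$ distinct lanes contained in $\overline H$ contain at least $(\ell-1)b$ distinct links.*

*(c) $\nu(H)\ge(1-\delta)\,\nu(\overline H)$.*

*Proof.* Every lane in $\overline H$ has its own connectors, and these lie in $H$. Thus $H'$ has at most $h$ edges, and $\overline H$ contains at most $h$ lanes.

(a) Take a path in $H$ between the two vertices, and let $X$ be their sheet. By Lemma 13, each excursion of this path from $X$ can be replaced by a link of $X$, and this link lies in $\overline H$. We obtain a path in $X\cap\overline H$. It consists of whole lanes and old connectors, and hence gives a connection in $H'$.

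(b) Consider the bipartite incidence graph between these lanes and their links. A cycle in it would have length at most $2h$ and would give a closed trail of the same length in the sheet graph. By Lemma 12, the graph is therefore a forest. It has $\ell b$ edges and thus at least $\ell b$ nodes, of which $b$ are lanes.

(c) For an edge set $Z$, let $\chi(Z)$ be the incidence vector of its links over $\mathbb F_2$. We claim that for every cycle $Z$ in $\overline H$, the vector $\chi(Z)$ lies in the span of the vectors of the lanes contained in $\overline H$. We use induction on the number of edges of $Z$.

The vertices of $Z$ lie in one component of $H$, so $Z$ has at most $h+1$ edges. It contains a connector, which lies in some sheet $X$. If $Z\subseteq X$, then $Z$ consists of whole lanes and old connectors, and the claim holds.

Otherwise, $Z$ contains an excursion from $X$ with at most $h$ edges. By Lemma 13, it joins the ends of a link $e\in X\cap\overline H$. Of the two paths in $Z$ between these ends, one has no edge in $X$ and the other contains a connector. So neither is $e$, and both have at least two edges. Thus $e$ is a chord, and $Z$ is the sum of two shorter cycles in $\overline H$. This proves the claim.

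Each link in $\overline H\setminus H$ closes a cycle with a path in $H$. The vectors of these cycles are linearly independent, since each contains exactly one link outside $H$. Hence $\nu(\overline H)-\nu(H)$ is at most the number of lanes in $\overline H$. By (b), this number is at most $\nu(\overline H)/(\ell-1)\le\delta\nu(\overline H)$. ∎

### E.3 Proof of Proposition 11

**Parts (a) and (b).** Select one lane for each link of level less than $Q$. In each copy of $G_1$, replace the links by their selected lanes, level by level. A path in a copy of $G_j$ becomes a path in the corresponding sheet, so no link is repeated on it.

Drive along the final path, and serve the request of every link that occurred on it, at any level, while traversing the expansion of that link. At most one request of each level is on board at any time, so this is a trip.

Each of the $Q-1$ replacement steps preserves the total length $\Lambda/\delta$ of the links on the path and adds connectors of total length $\Lambda$. The two depot edges cost $2\Lambda$. The tour therefore costs at most $(1+(Q+1)\delta)\Lambda/\delta$. Over all $\delta T/\Lambda$ copies of $G_1$, the cost is at most $(1+(Q+1)\delta)T$.

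If $\mathcal S$ is perfect, select the lanes of a partition in every copy of $\mathcal S$. By induction on the level, every link occurs on exactly one of the paths. Concatenating the trips proves (a).

If $\mathcal S$ is regular, select the lanes independently and uniformly. A link of level $j+1$ lies on $d$ lanes, and each is selected with probability $1/d$, independently of the choices at earlier levels. By induction, every request is served once in expectation. The expected numbers of occurrences of the trips are thus feasible for the set partitioning LP. This proves (b).

**Part (c).** Consider a tour of cost $C$ that serves all requests. Since $\alpha_Q\le Q$, we may assume $C\le QT$.

Cut its sequence of stops greedily into maximal segments of length less than $\Lambda$, which we call *pieces*. Each piece together with the following edge has length at least $\Lambda$. For the last piece, this edge leads to the depot. Hence there are at most $C/\Lambda$ pieces.

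A request that is not inside a piece is on board at the end of some piece. The number of such requests is therefore at most

$$QC/\Lambda\le\delta T\le\delta T_j\qquad\text{for every } j. \tag{5}$$

Within a piece, the cost of each edge is a distance in $G^Q$. The piece thus gives a walk in $G^Q$ of the same length. Let $H_Q$ be the edge set of this walk. All edges of $G^Q$ have length at least $\delta\ell^{1-Q}/2$, so $H_Q$ has at most $h$ edges.

For $j=Q-1,\dots,1$, let $H_j$ be the projection of $H_{j+1}$. By repeated use of Lemma 14(a), each $H_j$ has at most $h$ edges, and

$$\text{the ends of every level-}j\text{ request inside the piece are connected in }H_j. \tag{6}$$

Writing $\nu(H_j)$ for the number of level-$j$ links in $H_j$, define

$$a_j=\frac1{T_j}\sum_{\text{pieces}}\nu(H_j).$$

Each link of level $Q$ has length $T/T_Q$, so $C\ge a_QT$. Since $G^1$ is a forest, (5) and (6) give $a_1\ge1-\delta$.

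Now fix $j<Q$. For every piece and every link in its set $H_j$, choose one lane of this link that is contained in $\overline{H_{j+1}}$. We make $a_jT_j$ choices in total. By Lemma 14(b), applied to each piece, the links on these lanes contribute at least $(\ell-1)a_jT_j\ge(1-\delta)a_jT_{j+1}$ to $\sum_{\text{pieces}}\nu(\overline{H_{j+1}})$.

The links of level $j+1$ are the elements of $T_j/m$ copies of $\mathcal S$. On average, at most $a_jm$ sets were chosen per copy. By deficiency and convexity, at least $(e^{-a_j}-\delta)T_{j+1}$ links lie on none of the chosen lanes. By (5) and (6), all but $\delta T_{j+1}$ of them still belong to $\overline{H_{j+1}}$ for some piece. These links have not been counted yet, and so

$$\sum_{\text{pieces}}\nu(\overline{H_{j+1}})\ \ge\ \big((1-\delta)a_j+e^{-a_j}-2\delta\big)T_{j+1}.$$

With $\psi(a)=a+e^{-a}$, Lemma 14(c) now yields

$$a_{j+1}\ge(1-2\delta)\,\psi(a_j)-2\delta .$$

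The function $\psi$ is increasing and 1-Lipschitz on $[0,\infty)$, and $\psi(\alpha_j)=\alpha_{j+1}\le Q$. Hence $a_j\ge\alpha_j-\eta$ with $\eta\ge0$ implies $a_{j+1}\ge\alpha_{j+1}-\eta-2(Q+1)\delta$. Starting from $a_1\ge\alpha_1-\delta$, we obtain

$$C/T\ \ge\ a_Q\ \ge\ \alpha_Q-\delta-2(Q^2-1)\delta\ \ge\ \alpha_Q-2Q^2\delta .\qquad∎$$

### E.4 Completion of the Proofs

Given $\beta<\alpha_Q$, choose $\delta$ as in Section E.1 so small that

$$\frac{\alpha_Q-2Q^2\delta}{1+(Q+1)\delta}>\beta .$$

**Theorem 4.** Lemma 8 provides $\ell_0$ and $\Delta$, and these determine $\ell=\rho\ell_0\ge2/\delta$ as in Lemma 10. This value of $\ell$ in turn determines $g$ as in Section E.1. By Lemmas 8 and 10, it is NP-hard to distinguish perfect from $\delta$-deficient systems with set size $\ell$ and girth greater than $g$. By Proposition 11(a) and (c), a $\beta$-approximation of OPT would distinguish them. ∎

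**Theorem 5.** The upper bound follows from Theorem 3.

For the lower bound, take $md$ indices, divided into $m$ groups of $d$ indices each. The elements are the $d$-element subsets of the indices, and the set belonging to an index consists of all elements that contain this index. Each set has size $\binom{md-1}{d-1}$, and there are $\binom{md}{d}=m\binom{md-1}{d-1}$ elements. This is a regular system.

A family of $am$ sets misses a fraction $\binom{md-am}{d}\big/\binom{md}{d}$ of the elements. Uniformly for $a\le\ln(2/\delta)$, this fraction tends to $(1-a/d)^d$ as $m\to\infty$, which in turn tends to $e^{-a}$ as $d\to\infty$. For suitable $d$ and $m$, the system is therefore $(\delta/2)$-deficient.

Apply Lemma 10, with $\ell$ and $g$ determined as above, and then the construction of Section E.1. By Proposition 11(b) and (c), the resulting instance satisfies $\mathrm{OPT}/Z_{SP}>\beta$. ∎
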